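# Optimal strata and dependent sampling in Monte Carlo quadrature for locally stationary random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of a locally stationary random field over the unit cube is estimated from $N$ randomly placed observations. Abramowicz and Seleznjev found the asymptotic mean squared error of stratified sampling on rectangular grids. We determine the exact asymptotics of the minimal error over measurable strata of arbitrary shape, together with the optimal density of the sampling points. In dimension at least two, grids are never optimal and can lose an arbitrarily large factor. We then allow the points in different strata to be dependent. This improves the order of the error for every field with at least two components. We express the gain through the modulus of local stationarity and, under a growth condition on this modulus, prove that no estimator has a better order.

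## 1 Introduction

Let $X(t)$, $t\in[0,1]^d$, be a second-order random field whose integral is to be estimated from $N$ observations. The stratified Monte Carlo quadrature (sMCQ) of Haber (1966) divides the cube into $N$ strata and draws one uniform point in each, independently. Abramowicz and Seleznjev (2011, Theorem 1) analysed it for fields that are locally stationary in the sense of Berman (1974), with $k$ groups of coordinates (components) of smoothness $\alpha_1,\dots,\alpha_k$. Their strata form a cross regular grid: each coordinate of component $j$ is cut into $n_j$ intervals at the quantiles of a density $h_j$. They proved that the mean squared error (MSE) is asymptotic to
$$\frac1N\sum_{j=1}^k v_j\,n_j^{-\alpha_j},\tag{1}$$
with explicit $v_j>0$ depending on the densities. The best allocation of the $n_j$ gives the order $N^{-1-\rho}$, with $\rho$ defined below. They optimized the density of a one-dimensional component and left the general case to numerical methods.

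We improve this theorem in two steps. First, we remove the restriction to grids and find the smallest possible constant in front of $N^{-1-\rho}$. It is the product of an explicit functional of the field and a geometric constant. For $d\ge2$ it is strictly smaller than every constant obtainable from (1). Second, we keep one uniform point in each stratum but remove independence. For $k\ge2$ the MSE then becomes $o(N^{-1-\rho})$ under the hypotheses of (1) alone, and we find the sharp size of the gain.

Optimal stratification of an interval goes back to Schoenfelder and Cambanis (1982). Carpentier and Munos (2012) optimize the local size of cubic strata for differentiable functions. Kiderlen and Pausinger (2021) show that cubes do not minimize the expected $L^2$-discrepancy of a stratified sample. Deterministic designs for isotropic fields are studied in Stein (1995) and Ritter (2000), and rates for power kernels in Colasanto et al. (2026). Those results use the spectrum or the exact kernel, whereas only small increments are specified here. Our first theorem is an analogue of Zador's theorem in quantization and follows its localization scheme (see Graf and Luschgy, 2000). The second uses the scrambled nets of Owen (1997), whose optimality on Haar wavelet spaces is due to Heinrich et al. (2004). Its mechanism is a local version of the observation of Stein (1987) that Latin hypercube sampling filters out the additive part of an integrand.

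After fixing notation, we state the results in Section 2, first for independent and then for dependent points. Section 3 gives examples, and Section 4 gives the proofs.

### 1.1 Basic notation

Let $\mathcal D=[0,1]^d$ and $d=l_1+\dots+l_k$. Write $s=(s^1,\dots,s^k)$ with $s^j\in\mathbb R^{l_j}$. For $0<\alpha_j<2$, put
$$\|s\|_\alpha=\sum_{j=1}^k|s^j|^{\alpha_j},\qquad \frac1\rho=\sum_{j=1}^k\frac{l_j}{\alpha_j},\qquad w=\max_j\frac{l_j}{\alpha_j},\qquad \gamma=\frac{\rho}{2+\rho}.$$
Thus $\rho w<1$ exactly when $k\ge2$. We set $\alpha_i^*=\alpha_j$ if coordinate $i$ belongs to component $j$. The symbol $|\cdot|$ denotes Euclidean norm or volume, and $C$ is a positive constant that may change between occurrences.

Fields are measurable and continuous in quadratic mean. Put $I(X)=\int_{\mathcal D}X(t)\,dt$ and $d_X(t,s)=\mathrm E(X(t)-X(s))^2$. For positive continuous functions $c=(c_1,\dots,c_k)$ on $\mathcal D$, the field is *locally stationary*, written $X\in\mathcal B(c)$, if
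$$\frac{d_X(t,t+s)}{\sum_j c_j(t)|s^j|^{\alpha_j}}\to1\quad\text{as }s\to0,\text{ uniformly in }t.$$
We do not need the permutation invariance of $c_j$ assumed by Abramowicz and Seleznjev. Define
$$J(t)=\prod_{j=1}^k c_j(t)^{l_j/\alpha_j},\qquad V(c)=\Big(\int_{\mathcal D}J(t)^\gamma dt\Big)^{2+\rho}.$$

A *stratification* $\mathcal A_N$ is a partition of $\mathcal D$, up to null sets, into at most $N$ measurable sets $A_i$ of positive volume. Its *mesh* is their largest diameter. The sMCQ is $\sum_i|A_i|X(\eta_i)$, where the $\eta_i$ are uniform in $A_i$ and independent of each other and of $X$. Conditionally on $X$ it is unbiased, and adding the variances gives its MSE:
$$e^2(X,\mathcal A_N)=\frac12\sum_i\int_{A_i}\int_{A_i}d_X(t,s)\,dt\,ds.\tag{2}$$

For bounded measurable $A\subset\mathbb R^d$, let
$$\Psi(A)=\frac12\int_A\int_A\|t-s\|_\alpha\,dt\,ds.$$
Bounded measurable sets $A_1,\dots,A_n$ form a *periodic tiling* if their translates by some lattice partition $\mathbb R^d$ up to null sets. The geometric constant of the problem is
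$$K=\inf\frac{n^{1+\rho}\sum_i\Psi(A_i)}{\big(\sum_i|A_i|\big)^{2+\rho}},\tag{3}$$
where the infimum is over all $n$ and all periodic tilings. Finally, $K_\square$ is the infimum of $\Psi$ over axis-parallel boxes of volume one.

## 2 Results

The first theorem solves the optimal stratification problem asymptotically.

**Theorem 1.** *The constant $K$ is positive, and the following statements hold.*

*(i) There are stratifications $\mathcal A_N$ with mesh tending to zero, depending only on the $l_j$, $\alpha_j$ and $c_j$, such that for every $X\in\mathcal B(c)$,*
$$e^2(X,\mathcal A_N)\sim K\,V(c)\,N^{-1-\rho}\quad\text{as }N\to\infty.\tag{4}$$

*(ii) For every $X\in\mathcal B(c)$ and all stratifications with mesh tending to zero,*
$$\liminf_{N\to\infty}N^{1+\rho}e^2(X,\mathcal A_N)\ge K\,V(c).$$
*If $d_X(t,s)>0$ for $t\ne s$, the mesh condition is unnecessary, and hence*
$$\inf_{\mathcal A_N}e^2(X,\mathcal A_N)\sim K\,V(c)\,N^{-1-\rho}.$$

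*(iii) If the mesh tends to zero and (4) holds, then for any choice of $t_i\in A_i$ the measures $N^{-1}\sum_i\delta_{t_i}$ converge weakly to the probability measure with density proportional to $J^\gamma$.*

**Remark 1.** Some condition is needed in (ii). For a Brownian bridge repeated with period $1/2$, one can stratify $[0,1/2]$ and join each stratum to its translate. This halves the constant.

**Remark 2.** When $d_X>0$ off the diagonal, the lower bound covers all unbiased rules $\sum_{i\le N}a_iX(\eta_i)$ with constant $a_i>0$ and independent points of arbitrary densities $p_i$. In particular, several points per stratum do not help. Indeed, the functions $f_i=a_ip_i$ sum to one, and the MSE is (2) with $f_i$ in place of $1_{A_i}$. Splitting each cube $Q$ of a fine grid into parts of volumes $\int_Qf_i$ gives stratifications whose MSE tends to this value.

We next compare (4) with the grid designs in (1).

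**Proposition 1.** *If $X\in\mathcal B(c)$, the strata are axis-parallel boxes and the mesh tends to zero, then*
$$\liminf_{N\to\infty}N^{1+\rho}e^2(X,\mathcal A_N)\ge K_\square V(c).$$
*For $d\ge2$ we have $K<K_\square$. Thus no cross regular sequence is asymptotically optimal.*

We do not determine $K$ in closed form for $d\ge2$, but for one component it can be enclosed closely.

**Proposition 2.** *Let $k=1$, and let $B$ be a ball of volume one. Then $K\ge\Psi(B)$. Moreover:*

*(i) for $d=1$, $K=1/((1+\alpha)(2+\alpha))$;*

*(ii) for $d=2$ and the regular hexagon $H$ of area one,*
$$K\le\Psi(H)\le\frac{5\pi}{9\sqrt3}\Psi(B)<1.0077\,K;$$

*(iii) as $d\to\infty$ with $\alpha$ fixed, $K\sim\frac12\big(d/(\pi\mathrm e)\big)^{\alpha/2}$, whereas $K_\square\sim\frac12(d/6)^{\alpha/2}$.*

### 2.1 Dependent sampling points

By Theorem 1, reshaping small strata cannot improve the order $N^{-1-\rho}$. Dependence between the points can.

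Fix a prime $q\ge d$ and let $N=q^m$. A *$(0,m,d)$-net* has exactly one point in each cell of every uniform $q^{m_1}\times\dots\times q^{m_d}$ grid with $m_1+\dots+m_d=m$. Such nets exist (Faure, 1982). Apply Owen's nested uniform scrambling of the base-$q$ digits, and let $\widehat I_N(X)$ be the average of $X$ over the resulting points. Scrambling preserves the net property and makes the point of each cell uniform in that cell. So $\widehat I_N$ differs from the sMCQ on any of these grids only through the dependence of its points. It uses no knowledge of the $l_j$, $\alpha_j$ or $c_j$. For general $N$, we use the largest $q^m\le N$.

A *modulus of index $\theta>0$* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$ and $\omega(r)/r^\theta$ nonincreasing. A field $X\in\mathcal B(c)$ *has modulus $\omega$* if
$$\Big|d_X(t,t+s)-\sum_jc_j(t)|s^j|^{\alpha_j}\Big|\le\|s\|_\alpha\,\omega(\|s\|_\alpha),\qquad t,\ t+s\in\mathcal D.\tag{5}$$
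As shown in the proof of Corollary 1, every $X\in\mathcal B(c)$ has a modulus of any prescribed index. Define $r_N$ by
$$r_N^{1/\rho}\,\omega(r_N)^w=1/N.$$

**Theorem 2.** *Let $\omega$ be a modulus of index $\theta$.*

*(i) If $X\in\mathcal B(c)$ has modulus $\omega$, then for all large $N$,*
$$\mathrm E\big(I(X)-\widehat I_N(X)\big)^2\le C\,N^{-1-\rho}\,\omega(r_N)^{1-\rho w}.$$
*The constant depends on $X$ only through the $l_j$, $\alpha_j$, $\max c_j$ and $\omega$.*

*(ii) If $(1+\theta)\max_j\alpha_j<2$, there is a field with $c_1=\dots=c_k=1$ and modulus $\omega$ for which every estimator of $I(X)$ based on $N$ values of $X$ has MSE at least*
$$C^{-1}N^{-1-\rho}\,\omega(r_N)^{1-\rho w}$$
*for all large $N$. The estimator may be randomized, adaptive, nonlinear and biased.*

**Corollary 1.** *Let $k\ge2$.*

*(i) For every $X\in\mathcal B(c)$, the MSE of $\widehat I_N$ is $o(N^{-1-\rho})$.*

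*(ii) For every positive sequence $\varepsilon_N\to0$ there is a locally stationary field for which all estimators have MSE at least $\varepsilon_NN^{-1-\rho}$ for large $N$.*

*(iii) If (5) holds with $\omega(r)=Cr^\theta$, the MSE of $\widehat I_N$ is $O(N^{-1-\rho_\theta})$, where*
$$\rho_\theta=\frac{(1+\theta)\rho}{1+\theta\rho w}>\rho.$$
*This exponent is optimal for the class when $(1+\theta)\max_j\alpha_j<2$.*

For larger $\theta$ the upper bounds remain valid, but we do not claim that they are sharp. For $k=1$, Theorem 2 recovers the known optimality of the order $N^{-1-\alpha/d}$ (see Ritter, 2000). The best order in (1) can therefore be improved throughout the class if and only if $k\ge2$.

## 3 Numerical examples

The values below come from closed formulas.

**Example 1.** For Lévy's Brownian field on the square, $k=1$, $\alpha=1$ and $c=1$. The classical mean distances in a disc and a square give
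$$\Psi(B)=\frac{64}{45\pi^{3/2}},\qquad K_\square=\frac{2+\sqrt2+5\log(1+\sqrt2)}{30}\approx0.2607.$$
The minimal MSE of the sMCQ is asymptotic to $KN^{-3/2}$, with $0.2554<K<0.2574$.

**Example 2.** For variable $c$, grids can lose an arbitrarily large factor. Let $d=2$, $k=1$, and let $Y$ be centered with covariance $\exp(-|t-s|^\alpha)$. For $b\ge1$, the field $X(t)=\exp(-b(t_1-t_2)^2/2)Y(t)$ has $c(t)=2\exp(-b(t_1-t_2)^2)$. Hence
$$KV(c)\le2K\big(\pi(2+\rho)/b\big)^{1+\rho/2}.$$
For a grid with density $h$, put $g=h^{-1-\rho}$, so that $\int_0^1g\ge1$ by Jensen's inequality. By (10) below, the grid constant is at least $K_\square\int c(t)g(t_1)g(t_2)\,dt$. Divide $[0,1]$ into $n=\lceil\sqrt b\rceil$ equal intervals $S_i$. Since $c\ge2/\mathrm e$ on $S_i\times S_i$, this constant is at least
$$\frac{2K_\square}{\mathrm e}\sum_i\Big(\int_{S_i}g\Big)^2\ge\frac{2K_\square}{\mathrm e\,n}.$$
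Every cross regular sequence thus loses a factor of at least $C^{-1}b^{(1+\rho)/2}$.

**Example 3.** Let $d=k=2$ and $\alpha_1=\alpha_2=1/2$. Consider the fields with modulus $\omega(r)=2r$, such as a centered field with covariance $(1+\|t-s\|_\alpha)^{-1}$. The best order in (1) and (4) is $N^{-5/4}$. Dependent points give $O(N^{-4/3})$, and no estimator has a better order on this class.

## 4 Proofs

The dilation $T_rs=(r^{\rho/\alpha_1}s^1,\dots,r^{\rho/\alpha_k}s^k)$ satisfies
$$|T_rA|=r|A|,\qquad\|T_rs\|_\alpha=r^\rho\|s\|_\alpha,\qquad\Psi(T_rA)=r^{2+\rho}\Psi(A).\tag{6}$$
For $u\in\mathcal D$, let $M_u$ multiply component $j$ by $c_j(u)^{1/\alpha_j}$. Then $\det M_u=J(u)$ and
$$\frac12\int_A\int_A\sum_jc_j(u)|t^j-s^j|^{\alpha_j}\,dt\,ds=J(u)^{-2}\Psi(M_uA).\tag{7}$$
For a cube $Q$, we write $M_Q$ and $J_Q$ for the values at its center. We use Hölder's inequality in the form
$$\sum_ix_i^{2+\rho}y_i^{-1-\rho}\ge\Big(\sum_ix_i\Big)^{2+\rho}\Big(\sum_iy_i\Big)^{-1-\rho},\tag{8}$$
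where equality for positive vectors requires proportionality.

*Proof of Theorem 1.* By (6), the set $\{s:\|s\|_\alpha\le x\}$ has volume $\kappa x^{1/\rho}$ for some $\kappa>0$. So for every $t$, at least half of $A$ consists of points $s$ with $\|t-s\|_\alpha\ge(|A|/2\kappa)^\rho$. Hence $\Psi(A)\ge C^{-1}|A|^{2+\rho}$, and (8) gives $K>0$.

*Upper bound.* Let $F(\mathcal A_N)$ be (2) with $\sum_jc_j(t)|t^j-s^j|^{\alpha_j}$ in place of $d_X(t,s)$. If the mesh tends to zero, then $e^2(X,\mathcal A_N)\sim F(\mathcal A_N)$ for every $X\in\mathcal B(c)$.

Fix $\varepsilon\in(0,1)$. By (3) and (6), there is a periodic tiling with $\sum_{i\le n}|A_i|=n$ and $\sum_{i\le n}\Psi(A_i)\le n(K+\varepsilon)$. Divide $\mathcal D$ into congruent cubes $Q$ of side at most $\varepsilon$, on each of which every $c_j$ is at most $1+\varepsilon$ times its central value. Put
$$S=\sum_QJ_Q^\gamma|Q|,\qquad n_Q=(1-\varepsilon)NJ_Q^\gamma|Q|/S,\qquad r_Q=J_Q|Q|/n_Q.$$
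Stratify $Q$ by intersecting it with the image of the tiling under $M_Q^{-1}T_{r_Q}$.

One period of this image has volume $n|Q|/n_Q$ and diameter tending to zero. Hence $(1+o(1))n_Q/n$ periods meet $Q$, and for large $N$ there are at most $N$ strata in total. Intersecting a set with $Q$ cannot increase its double integral. By (6) and (7),
$$\begin{aligned}F(\mathcal A_N)&\le(1+\varepsilon+o(1))(K+\varepsilon)\sum_Qn_QJ_Q^{-2}r_Q^{2+\rho}\\&=\frac{(1+\varepsilon+o(1))(K+\varepsilon)}{(1-\varepsilon)^{1+\rho}}\,S^{2+\rho}N^{-1-\rho}.\end{aligned}$$
As $\varepsilon\to0$, we have $S^{2+\rho}\to V(c)$. Letting $\varepsilon$ tend to zero slowly with $N$ gives stratifications, independent of $X$, with vanishing mesh and $\limsup N^{1+\rho}F(\mathcal A_N)\le KV(c)$. Thus (i) follows from (ii).

*Lower bound.* Consider a subsequence along which $N^{1+\rho}e^2(X,\mathcal A_N)\to\Lambda<\infty$. Divide $\mathcal D$ into $p$ congruent dyadic cubes $Q$ of side at most $\varepsilon$, so small that
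$$d_X(t,s)\ge(1-\varepsilon)\|M_Q(t-s)\|_\alpha,\qquad t,s\in Q.$$
Let $Q'$ be the concentric closed cube of volume $(1-\varepsilon)|Q|$. Assign each stratum that meets $\bigcup Q'$ in positive volume to one cube $Q'$ containing the largest part of it. Let $N_Q$ be the number of strata assigned to $Q'$. Passing to a further subsequence, we have $N_Q/N\to y_Q$ with $\sum y_Q\le1$.

Let $L_Q$ be the part of $Q'$ not covered by its assigned strata. We claim that $|L_Q|\to0$. If the mesh tends to zero, each stratum eventually meets at most one $Q'$, and the claim is clear.

Suppose instead that $d_X>0$ off the diagonal. By compactness, $d_X\ge b>0$ for pairs of points in different cubes $Q'$. Let $m_i$ be the volume of $A_i$ in its assigned cube, and $\ell_i$ its total volume in the other cubes $Q'$. Then $\ell_i\le pm_i$, so $A_i$ contributes at least $bm_i\ell_i\ge b\ell_i^2/p$ to (2). Therefore
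$$\sum_Q|L_Q|=\sum_i\ell_i\le\big(Np\,e^2(X,\mathcal A_N)/b\big)^{1/2}=O(N^{-\rho/2}),$$
which proves the claim.

Fix $\tau>0$. Cut $M_QL_Q$ by the image of the unit cubic grid under $T_r$, with $r=1/(\tau N)$. For large $N$ this gives at most $C\tau N$ pieces, where $C$ does not depend on $\tau$. Their values of $\Psi$ sum to at most $Cr^{1+\rho}|L_Q|=o(N^{-1-\rho})$.

These pieces, together with the sets $M_Q(A_i\cap Q')$ for the assigned strata, partition the box $M_QQ'$. They therefore form a periodic tiling, and (3) gives
$$\sum_{A_i\text{ assigned to }Q'}\Psi\big(M_Q(A_i\cap Q')\big)\ge\frac{K(J_Q|Q'|)^{2+\rho}}{(N_Q+C\tau N)^{1+\rho}}-o(N^{-1-\rho}).$$
Apply (7), sum over $Q$, and let first $N\to\infty$ and then $\tau\to0$. We obtain
$$\Lambda\ge(1-\varepsilon)^{3+\rho}K\sum_Q(J_Q^\gamma|Q|)^{2+\rho}\,y_Q^{-1-\rho}.\tag{9}$$
In particular, all $y_Q$ are positive. Using (8) and letting $\varepsilon\to0$ gives $\Lambda\ge KV(c)$. This proves (ii).

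*Limit distribution.* Let $P$ be the probability measure in (iii), and let $\mu$ be a weak subsequential limit of the empirical measures. Since the mesh vanishes and $Q'$ is closed, $y_Q\le\mu(Q')$.

Fix a partition of $\mathcal D$ into congruent dyadic cubes $G$, with interiors $G^\circ$. In (9), with $\Lambda=KV(c)$, apply (8) to the cubes $Q\subset G$ for each $G$ separately, and let $\varepsilon\to0$. This yields
$$1\ge\sum_GP(G)^{2+\rho}\mu(G^\circ)^{-1-\rho}.$$
Since $\sum_G\mu(G^\circ)\le1$, the equality case of (8) forces $\mu(G^\circ)=P(G)$ for every $G$. The dyadic level was arbitrary, so $\mu=P$. ∎

*Proof of Proposition 1.* By (6), every axis-parallel box $R$ satisfies $\Psi(R)\ge K_\square|R|^{2+\rho}$. For box strata and points $t_i\in A_i$, (7) gives
$$e^2(X,\mathcal A_N)\ge(1-o(1))K_\square\sum_i\big(J(t_i)^\gamma|A_i|\big)^{2+\rho}.\tag{10}$$
The first assertion follows from (8).

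For boxes of volume one, $\Psi$ tends to infinity with the longest side. So $K_\square$ is attained at some $R=\prod_i[-a_i/2,a_i/2]$. This box tiles space under the lattice generated by $\lambda=\frac12a_1e_1+a_2e_2$ and the vectors $a_ie_i$, $i\ne2$. We show that it violates the first-order condition for optimal lattice tilings (compare Cesaroni et al., 2023, Lemma 4.7).

Put $U(x)=\int_R\|x-y\|_\alpha\,dy$ and $x_0=(a_1/2,a_2/2,0,\dots,0)$. The kernel is even in each coordinate and strictly increasing in its absolute value. Every strictly increasing $f$ satisfies $\int_0^{a_1}f>2\int_0^{a_1/2}f$. Integrating first in $y_1$, we get
$$U(x_0)>U(0,a_2/2,0,\dots,0)=U(x_0-\lambda).$$
Hence $U(x)-U(x-\lambda)\ge b>0$ near $x_0$. For a small ball $E\subset R$ in this neighborhood, the set $R'=(R\setminus E)\cup(E-\lambda)$ tiles under the same lattice. Therefore
$$K\le\Psi(R')\le\Psi(R)-b|E|+O(|E|^2)<K_\square.\qquad∎$$

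*Proof of Proposition 2.* The Riesz rearrangement inequality, applied to the kernel $(L-|x|^\alpha)_+$ with $L$ large, gives $\Psi(A)\ge\Psi(B)|A|^{2+\rho}$. By (8), $K\ge\Psi(B)$. For $d=1$ the ball tiles, which gives (i).

For (ii), note that $H$ tiles, so $K\le\Psi(H)$. Center $B$ and $H$ at the origin and rescale both to area $\pi$. Let $U(|x|)=\int_B|x-y|^\alpha dy$. The kernel $|x-y|^\alpha$ is conditionally negative definite, being the variogram of a fractional Brownian field. Hence
$$\Psi(H)-\Psi(B)\le\int(1_H-1_B)\big(U(|x|)-U(1)\big)\,dx.$$
The Laplacian of $U(|x|)$ equals $\alpha^2\int_B|x-y|^{\alpha-2}dy$. It is positive and at most its central value $2\pi\alpha$. Thus $0\le U'(r)\le\pi\alpha r$.

The function $1_H-1_B$ has the sign of $|x|-1$ wherever it is nonzero, and $\int_H|x|^2dx=5\pi^2/(18\sqrt3)$. It follows that
$$\Psi(H)-\Psi(B)\le\frac{\pi\alpha}2\int(1_H-1_B)|x|^2dx=\frac{\pi^2\alpha}{4}\Big(\frac{5\pi}{9\sqrt3}-1\Big).$$
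The distance $\xi$ between two independent uniform points of the unit disc has $\mathrm E\xi^2=1$ and $\mathrm E\xi^4=5/3$. Hölder's inequality gives $\mathrm E\xi^\alpha\ge(3/5)^{1-\alpha/2}\ge\alpha/2$. So $\Psi(B)\ge\pi^2\alpha/4$, and (ii) follows.

For (iii), the radius of $B$ is asymptotic to $(d/(2\pi\mathrm e))^{1/2}$. The distance between two independent uniform points of $B$, divided by this radius, tends to $\sqrt2$ in probability. This gives the lower bound for $K$.

By a result of Poltyrev presented in Zamir and Feder (1996), there are lattices with Voronoi cells $W_d$ of volume one such that $d^{-1}\int_{W_d}|x|^2dx\to1/(2\pi\mathrm e)$. Jensen's inequality gives the matching bound
$$K\le\Psi(W_d)\le\tfrac12\Big(2\int_{W_d}|x|^2dx\Big)^{\alpha/2}.$$

Finally, a box with sides $\exp(x_i)$, where $\sum x_i=0$, has
$$\Psi=\frac12\int_{\mathcal D}\int_{\mathcal D}\Big(\sum_i\exp(2x_i)(t_i-s_i)^2\Big)^{\alpha/2}dt\,ds.$$
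The integrand is log-convex in $x$, so the integral is convex. It is also symmetric, and hence the cube attains $K_\square$. The law of large numbers gives the stated asymptotics. ∎

*Proof of Theorem 2.* The definition of $r_N$ gives
$$N^{-1-\rho}\omega(r_N)^{1-\rho w}=r_N\,\omega(r_N)/N.\tag{11}$$
We repeatedly use $\omega(\lambda r)\le\lambda^\theta\omega(r)$ for $\lambda\ge1$. Since $1\le r_N/r_{qN}\le q^\rho$, the quantity (11) changes by a bounded factor between consecutive powers of $q$. In (i) we may thus take $N=q^m$.

*(i)* Let $P_{i,n}$ average over the $q$-adic intervals of length $q^{-n}$ in coordinate $i$, and put $P_{i,-1}=0$. For $\nu\in\mathbb N_0^d$, define the orthogonal projection
$$\Delta_\nu=\prod_{i=1}^d(P_{i,\nu_i}-P_{i,\nu_i-1}).$$
These projections decompose $L^2(\mathcal D)$.

Owen (1997) proved that, for every $f\in L^2(\mathcal D)$, the average over a scrambled $(0,m,d)$-net in base $q\ge\max(d,2)$ is unbiased and has variance at most $\mathrm e\,\|f-I(f)\|_{L^2}^2/N$. The net integrates $\Delta_\nu f$ exactly when $\nu_1+\dots+\nu_d\le m$. Subtracting these terms and conditioning on $X$, we get
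$$\mathrm E\big(I(X)-\widehat I_N(X)\big)^2\le\frac{\mathrm e}N\sum_{\nu_1+\dots+\nu_d>m}\sigma_\nu^2,\qquad\sigma_\nu^2=\mathrm E\|\Delta_\nu X\|_{L^2}^2.\tag{12}$$

The main observation is that (5) makes mixed increments small. Let $s$ and $u$ be supported in different components, and put $x=\|s\|_\alpha+\|u\|_\alpha$. Consider a rectangle in $\mathcal D$ with corners $t$, $t+s$, $t+s+u$, $t+u$.

Expanding the square shows that the second moment of the mixed increment is the sum of $d_X$ over the four sides minus its sum over the two diagonals. Equivalently, it is half the sum, over the four corners, of
$$d_X(\text{first side})+d_X(\text{second side})-d_X(\text{diagonal}),$$
where all three segments start at that corner. Apply (5) with that corner as base point. The main terms cancel, and the remainders total at most $2x\omega(x)$. Thus
$$\mathrm E\big(X(t+s+u)-X(t+s)-X(t+u)+X(t)\big)^2\le4x\,\omega(x).\tag{13}$$

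Fix $\nu$ occurring in (12), and put $x_i=q^{-\nu_i\alpha_i^*}$. Let $i_0$ minimize $x_i$, and let $j=j(\nu)$ be its component. Then $\nu_{i_0}\ge1$. Whenever $\nu_i\ge1$, we have $\Delta_\nu=\Delta_\nu(1-P_{i,\nu_i-1})$. Moreover, $(1-P_{i,\nu_i-1})X(t)$ is an average of increments in coordinate $i$ with steps at most $q^{1-\nu_i}$.

Use this first for $i_0$, together with the bound $d_X(t,t+s)\le C\|s\|_\alpha$ implied by (5). Then use it for both $i_0$ and $i$, together with (13). By Jensen's inequality,
$$\begin{aligned}\sigma_\nu^2&\le Cx_{i_0}\le Cx_i&&\text{for all }i,\\ \sigma_\nu^2&\le Cx_i\,\omega(x_i)&&\text{for }i\text{ outside component }j\text{ with }\nu_i\ge1.\end{aligned}\tag{14}$$

Take $N$ so large that $r_N\le1$ and $\omega(r_N)\le1$. Put $b=r_N\omega(r_N)$. Let $h_i=b^{1/\alpha_j}$ for $i$ in component $j$, and $h_i=r_N^{1/\alpha_i^*}$ otherwise. Then
$$\prod_ih_i=r_N^{1/\rho}\,\omega(r_N)^{l_j/\alpha_j}\ge1/N.$$
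Hence the numbers $y_i=\nu_i+\log_qh_i$ have positive sum. Let $y>0$ be their maximum, attained at $i$. Since $h_i\le1$, we have $\nu_i\ge1$.

If $i$ is in component $j$, then $x_i=bq^{-\alpha_jy}$. Otherwise $x_i=r_Nq^{-\alpha_i^*y}\le r_N$. In both cases (14) gives
$$\sigma_\nu^2\le Cb\,q^{-\alpha_{\min}y},\qquad\alpha_{\min}=\min(\alpha_1,\dots,\alpha_k).$$
If $p-1<y\le p$ for an integer $p$, then every $y_i$ lies in $[-(d-1)p,\,p]$. For each $j$, at most $(dp+1)^d$ indices $\nu$ have this property. The sum in (12) is therefore at most
$$Ckb\sum_{p\ge1}(dp+1)^dq^{-\alpha_{\min}(p-1)}\le Cb.$$
With (11), this proves (i).

*(ii)* We use bumps with random signs, following Bakhvalov (1959). To preserve local stationarity, we remove their contribution from the spectrum of one fractional Brownian component.

Choose $j$ with $l_j/\alpha_j=w$, and let $\mathcal I$ be its set of coordinates. For $n\ge1$, put
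$$a_n=2^{-n},\qquad b_n=a_n\omega(a_n),\qquad h_{n,i}=\begin{cases}b_n^{1/\alpha_j},&i\in\mathcal I,\\ a_n^{1/\alpha_i^*},&i\notin\mathcal I.\end{cases}$$
Let $\varphi\ge0$ be smooth and supported in $(0,1)$, with $\int\varphi^2=1$. Its autocorrelation $R(x)=\int\varphi(y)\varphi(y+x)\,dy$ satisfies $0\le R\le1$ and $1-R(x)\le C\min(1,x^2)$.

Take symmetric signs $\zeta_{n,z}$ and uniform variables $U_{n,i}$ on $[0,1]$, all independent. For a small $\varepsilon>0$, define
$$Z_n(t)=\sum_{z\in\mathbb Z^d}\zeta_{n,z}\prod_{i=1}^d\varphi\Big(\frac{t_i}{h_{n,i}}-z_i-U_{n,i}\Big),\qquad Z=\sum_{n\ge1}\sqrt{\varepsilon b_n}\,Z_n.$$
The bumps of level $n$ lie in distinct cells of a shifted grid. Since $b_{n+1}\le b_n/2$, the series converges uniformly. The field $Z_n$ is centered, with covariance $\prod_iR(s_i/h_{n,i})$ at lag $s$.

The restriction of $Z$ to component $j$ has spectral density
$$f(\xi)=\varepsilon\sum_nh_n^{\alpha_j+l_j}g(h_n\xi),\qquad h_n=b_n^{1/\alpha_j},$$
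where the Schwartz function $g$ is the spectral density of $\prod_{i\in\mathcal I}R(s_i)$. The $h_n$ decrease at least geometrically. Splitting the sum at $h_n|\xi|=1$ gives $f(\xi)\le C\varepsilon|\xi|^{-\alpha_j-l_j}$.

The fractional Brownian field with variogram $|s^j|^{\alpha_j}$ has spectral density $C_0|\xi|^{-\alpha_j-l_j}$, with $C_0>0$. For small $\varepsilon$ there is therefore a centered Gaussian field $Y_j$ on $\mathbb R^{l_j}$ with stationary increments and spectral density $C_0|\xi|^{-\alpha_j-l_j}-f(\xi)$. For $j'\ne j$, let $Y_{j'}$ be a fractional Brownian field with variogram $|s^{j'}|^{\alpha_{j'}}$. Take these fields independent of each other and of the signs and shifts, and set
$$X(t)=Z(t)+Y_1(t^1)+\dots+Y_k(t^k).$$

Write $x=\|s\|_\alpha$ and $p=2/\max(\alpha_1,\dots,\alpha_k)$, so that $p>1+\theta$. By construction,
$$\begin{aligned}0\le d_X(t,t+s)-x&=2\varepsilon\sum_nb_n\prod_{i\in\mathcal I}R\Big(\frac{s_i}{h_{n,i}}\Big)\Big(1-\prod_{i\notin\mathcal I}R\Big(\frac{s_i}{h_{n,i}}\Big)\Big)\\&\le C\varepsilon\sum_nb_n\min\{1,(x/a_n)^p\}.\end{aligned}$$
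In the last sum, the terms with $a_n\le x$ total at most $2x\omega(x)$. For $a_n>x$ we have $b_n\le x\omega(x)(a_n/x)^{1+\theta}$, so the remaining terms total at most $Cx\omega(x)$. Thus, for small $\varepsilon$, the field $X$ satisfies (5) with all $c_j=1$.

It remains to bound the error. The cells of level $n$ have volume $u_n=a_n^{1/\rho}\omega(a_n)^w$. For large $N$, take the least $n$ with $u_n\le1/(4N)$. The ratios $u_{n-1}/u_n$ are bounded, so $Nu_n\ge C^{-1}$. Also $a_n<r_N$ and $Nu_n\le(a_n/r_N)^{1/\rho}$. Hence $a_n\ge C^{-1}r_N$ and $b_n\ge C^{-1}r_N\omega(r_N)$.

For large $N$, at least $1/(2u_n)$ cells of level $n$ lie inside $\mathcal D$, whatever the shift. At least $1/(4u_n)$ of them contain no observation point.

Condition on the internal randomness of the estimator and on all random elements of $X$ except the signs of level $n$. Each observation then reveals at most the sign of the cell containing it. Reveal these signs one after another. They determine the successive observation points and the final estimate, while the unrevealed signs remain independent and symmetric.

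Each unvisited cell inside $\mathcal D$ contributes $\varepsilon b_nu_n^2(\int\varphi)^{2d}$ to the conditional variance of $I(X)$. The MSE is therefore at least
$$\tfrac14\,\varepsilon b_nu_n\Big(\int\varphi\Big)^{2d}\ge C^{-1}r_N\,\omega(r_N)/N.$$
With (11), this proves (ii). ∎

*Proof of Corollary 1.* Every bounded function $\omega_0\ge0$ with $\omega_0(0+)=0$ is dominated by a modulus of any given index $\theta$, namely
$$\omega(r)=r^\theta+\sup_{x>0}\omega_0(x)\min\{1,(r/x)^\theta\}.$$

For (i), let $\omega_0(r)$ be the supremum of the left side of (5) divided by $\|s\|_\alpha$, over all $t$ and $0<\|s\|_\alpha\le r$. This function is bounded, and it tends to zero by local stationarity. Apply Theorem 2(i), noting that $r_N\to0$ and $\rho w<1$.

For (ii), choose $\theta$ as in Theorem 2(ii), and take
$$\omega_0(r)=\sup\{\varepsilon_N^{1/(2-2\rho w)}:N^{-\rho}\le r\}.$$
For large $N$ we have $r_N\ge N^{-\rho}$, so $\omega(r_N)^{1-\rho w}\ge\sqrt{\varepsilon_N}$. The lower bound of Theorem 2 eventually exceeds $\varepsilon_NN^{-1-\rho}$.

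For (iii), $r_N$ is a constant multiple of $N^{-\rho/(1+\theta\rho w)}$. Substitute this in (11). ∎
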